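# Multipole Compression on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast kernel summation methods replace distant interactions by separable expansions, and their cost is governed by the number of terms. At order $p$ in $d$ dimensions, the Fast Kernel Transform uses $\Theta(p^d)$ terms. Two savings are available: special kernels need only $O(p^{d-1})$ terms, and data on an $n$-dimensional analytic manifold need only $O(p^n)$. We ask when the two can be combined to give $O(p^{n-1})$.

For kernels that are singular at the origin, the answer changes at $d=3n/2+1$. Below this dimension, the savings combine only on planes and spheres. At this dimension, for $n\ge3$, exactly three further manifolds appear up to Möbius transformations: the complex, quaternionic and octonionic projective planes. On each of them the Coulomb kernel has an expansion as short as the classical multipole expansion in $\mathbb R^n$. For Matérn kernels, we show by reduction modulo a prime that the savings combine on no curved manifold, in any ambient dimension. Our lower bounds apply to all separable expansions with the given order of accuracy.

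## 1 Introduction

Many computations in machine learning and physics reduce to multiplying a vector by a matrix with entries $K(|x_i-x_j|)$. Tree codes (Barnes & Hut, 1986) and the Fast Multipole Method (Greengard & Rokhlin, 1987) accelerate this product by approximating blocks of well-separated points with low-rank matrices. The rank of these approximations multiplies the cost of every distant interaction.

The Fast Kernel Transform (FKT) of Ryan et al. (2021) constructs such approximations automatically for isotropic kernels, using $\binom{p+d}{d}$ terms at order $p$ in $\mathbb R^d$. Its authors describe two ways to lower this number. First, when $K'/K$ is a Laurent polynomial, they factor the radial part of the expansion in exact arithmetic. For some kernels and dimensions they find bounded radial ranks, which saves a power of $p$. Second, they suggest discarding terms when the data lie on a manifold of lower dimension.

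Their synthetic benchmark suggests using both ideas at once. It applies $e^{-r}$, which has bounded radial ranks in $\mathbb R^3$, to data on spheres, including the three-dimensional one. Does the kernel keep its short expansion there? More generally, which manifolds carry an isotropic kernel whose expansion is a full power of $p$ shorter than their dimension predicts? We say that such a kernel *compresses* on the manifold.

**Contribution** We classify the $n$-dimensional analytic submanifolds of $\mathbb R^d$ on which some singular kernel compresses, for all $d\le 3n/2+1$ except $(n,d)=(2,4)$. They are the planes, the spheres, and the Möbius images of three projective planes (Theorem 3.2). No assumption is made on the type of singularity. We then settle the question in every ambient dimension for the Matérn, Gaussian, Cauchy and Rational Quadratic kernels. We also show that, among the kernels to which the FKT applies its exact factorization, only powers of $r$ can compress on a curved manifold (Theorem 3.3).

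## 2 Prior Work

The two savings have been studied separately, and a special case of our question appears in conformal geometry.

**Short Expansions** Fernando et al. (2026) obtain expansions with $O(p^{d-1})$ terms, and fast translation operators, from a constant-coefficient elliptic equation satisfied by the kernel in $\mathbb R^d$. Altschuler & Parrilo (2021) approximate smooth isotropic kernels on an $n$-dimensional variety with rank $O(\log^n(1/\epsilon))$. Neither result decides whether $n-1$ is attainable on a curved manifold. There the relevant equation must involve only tangential derivatives, and it may have variable coefficients and any order.

**Green's Function Rigidity** Chen & Shi (2024) consider closed hypersurfaces on which the Green's function of the Laplacian ($n=2$), the conformal Laplacian or the Paneitz operator is given by the Euclidean formula in the chordal distance. They prove that these are round spheres. For analytic manifolds, Theorem 3.2(a) extends this to every linear differential operator, every singular kernel and every codimension below $n/2+1$, and it is local. Their conjecture with a single fixed pole (see Chen et al., 2025; Lai & Zhang, 2026) is a different problem, which we do not address.

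**Borrowed Techniques** Lemma A.3 is an elementary instance of the principle that singularities of solutions lie on characteristics (Zerner, 1971). Lemma A.4 uses the splitting of a quadratic map along a fiber, as in Wood (1968) and Yiu (1986); see also Timorin (2005). The last step of Theorem 3.2 is close to the classification of 2-Dupin submanifolds by Di Scala & de Freitas (2016), and we derive it from the theorem of Cartan (1939). The Laplacian of a Riesz kernel on a projective space is known (see Anderson et al., 2022). The computation modulo a prime is one of $p$-curvature in the sense of Katz (1970).

## 3 Compression on a Manifold

Throughout, $M\subset\mathbb R^d$ is a connected, embedded, real-analytic submanifold of dimension $n\ge2$ that contains both sources and targets. The kernel $K$ is real-analytic on $(0,\infty)$. We write
$$r=|x-y|,\qquad u=r^2,\qquad K(x,y)=K(r)=F(u).$$
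We call $K$ *singular* if $F$ does not extend analytically to $u=0$. Examples are $1/r$, $\log r$, $e^{-1/r}$ and all Matérn kernels. We call $M$ *flat* if it is an open subset of an affine $n$-plane.

### 3.1 The length of an expansion

Take a center $c\in M$ and analytic coordinates $x=x(s)$ with $x(0)=c$. The Taylor expansion of order $p$ in $s$ is separable, and its rank is
$$\mathcal P_c(p)=\dim\operatorname{span}\big\{\,\partial_s^\beta K(x(s),\cdot)|_{s=0}\;:\;|\beta|\le p\,\big\}\le\binom{p+n}{n}.$$
Here the derivatives are regarded as functions on $M\setminus\{c\}$. This number does not depend on the coordinates. By analyticity it is also unchanged if the targets are restricted to a nonempty open set. Section 4.1 shows that no expansion of the same order has fewer terms. We set $\mathcal P_M(p)=\max_c\mathcal P_c(p)$.

**Lemma 3.1.** *We have $\mathcal P_c(p)=\mathcal P_M(p)$ for almost every $c$. The following are equivalent:*

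1. *$\mathcal P_M(p)<\binom{p+n}{n}$ for some $p$.*
2. *On some open subset of $M$, a nonzero linear differential operator $L$ with analytic coefficients satisfies $L_xK(x,y)=0$ for all $y\in M\setminus\{x\}$.*
3. *$\mathcal P_M(p)=O(p^{n-1})$.*

*If $L$ has order $\mu$, then $\mathcal P_M(p)\le\binom{p+n}{n}-\binom{p+n-\mu}{n}$ for $p\ge\mu$.*

(The proof is in Section A.1.) We say that $K$ **compresses on** $M$ when these conditions hold. Thus, at a typical center, either a full power of $p$ is saved or no term is saved at any order.

### 3.2 Which manifolds allow compression

Let $\mathbb A$ be $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$, of real dimension $k=1,2,4,8$. The *standard projective space* $\mathbb{AP}^j$ is the set of Hermitian idempotent $(j+1)\times(j+1)$ matrices of trace one, with the Frobenius distance. For $\mathbb O$ we require $j\le2$. The plane $\mathbb{AP}^2$ has dimension $2k$ and lies in a sphere of dimension $3k+1$, so stereographic projection places it in $\mathbb R^{3k+1}$.

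A *Möbius image* is an image under similarities and inversions, which include stereographic projections. We discard any point sent to infinity.

For $j\ge1$, let $\Phi_j$ be the polyharmonic kernel of dimension $n$. It equals $r^{2j-n}$ if $n$ is odd or $2j<n$, and $r^{2j-n}\log r$ otherwise. Each $\Phi_j$ is singular.

**Theorem 3.2.**

*(a) Let $d<3n/2+1$. A singular kernel compresses on $M$ if and only if $M$ is an open subset of an $n$-plane or a round $n$-sphere, and the kernel is annihilated off the diagonal by a nonzero polynomial in the Laplace–Beltrami operator.*

*(b) Let $d=3n/2+1$ and $n\ge3$. Some singular kernel compresses on $M$ if and only if $M$ is an open subset of an $n$-plane, a round $n$-sphere, or a Möbius image of*
$$\mathbb{CP}^2\ \text{in}\ \mathbb R^7,\qquad \mathbb{HP}^2\ \text{in}\ \mathbb R^{13},\qquad\text{or}\qquad\mathbb{OP}^2\ \text{in}\ \mathbb R^{25}.$$

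*(c) Every $\Phi_j$ compresses on every Möbius image of an $n$-dimensional round sphere or standard projective space. When $\Phi_j=r^{2j-n}$, the operator $L$ can be taken of order $2j$.*

(The proof is in Section A.5.) For the Coulomb kernel $r^{2-n}$ with $n\ge 3$, part (c) gives at most $\binom{p+n}{n}-\binom{p+n-2}{n}$ terms. This is the number of spherical harmonics of degree at most $p$ in $\mathbb R^n$.

### 3.3 Which kernels compress

For the kernels of greatest interest to the FKT, no restriction on $d$ is needed. Up to a constant factor, the kernels for which $K'/K$ is a Laurent polynomial are those in parts (b) and (c) below. We write $\mathsf K_\nu$ for the modified Bessel function.

**Theorem 3.3.** *Let $d\ge n$ be arbitrary.*

*(a) The Matérn kernel $r^\nu\mathsf K_\nu(\kappa r)$, with $\nu,\kappa>0$, compresses on $M$ if and only if $M$ is flat and $\nu+n/2$ is an integer.*

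*(b) Let $K=r^ae^{f(r)}$, where $a\in\mathbb R$ and $f$ is a nonconstant real Laurent polynomial. If $K$ compresses on $M$, then $M$ is flat and $f'$ is constant.*

*(c) The kernel $r^a$ compresses on some $n$-manifold if and only if $a$ or $a+n-2$ is a nonnegative even integer.*

*(d) If $K$ has a nonzero, nonnegative spectral density on $\mathbb R^d$ with finite moments of all orders, then $\mathcal P_c(p)=\binom{p+n}{n}$ for all $M$, $c$ and $p$. This covers the Gaussian, Cauchy and Rational Quadratic kernels.*

(The proof is in Section A.7.) The difficulty in (a) and (b) is to exclude equations of arbitrarily high order at one fixed length scale. We do this modulo a prime $\ell$, where differentiating the kernel $2\ell$ times in one coordinate multiplies it by an explicit function.

## 4 Analysis

### 4.1 Truncation Error

The number $\mathcal P_c(p)$ limits every separable approximation, including those found by numerical factorization. Similar derivative matrices govern the flat limit of kernel matrices (Barthelmé & Usevich, 2021).

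Let $\Omega\subset M\setminus\{c\}$ be compact with nonempty interior in $M$, and let $B_h=\{x\in M:|x-c|<h\}$. Let $\mathcal E_R(h)$ be the infimum of the uniform error on $B_h\times\Omega$ over all approximations $\sum_{i=1}^RU_i(x)V_i(y)$ to $K$.

**Lemma 4.1 (Truncation Error).** *As $h\to0$, we have $\mathcal E_R(h)=O(h^{p+1})$ if $R\ge\mathcal P_c(p)$. If $R<\mathcal P_c(p)$, then $\mathcal E_R(h)\ge Ch^p$ for some $C>0$.*

*Proof.* The first claim is Taylor's theorem. For the second, choose $\mathcal P_c(p)$ targets $y_j\in\Omega$ such that the degree-$p$ Taylor polynomials of the $K(\cdot,y_j)$ are independent. By equivalence of norms on polynomials,
$$\sup_{B_h}\Big|\sum_ja_jK(\cdot,y_j)\Big|\ge C'h^p$$
for all unit vectors $a$ and small $h$. If $R<\mathcal P_c(p)$, some unit vector $a$ satisfies $\sum_ja_jV_i(y_j)=0$ for every $i$. The corresponding combination of the approximation vanishes identically, which gives the bound. ∎

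### 4.2 Computational Complexity

Once its two factors are formed, a block with $N_1$ sources and $N_2$ targets is applied in $O(\mathcal P_c(p)(N_1+N_2))$ operations. For fixed small $h$ the Taylor series converges geometrically, so accuracy $\epsilon$ requires $p=O(\log(1/\epsilon))$. A kernel that compresses therefore has far-field rank $O(\log^{n-1}(1/\epsilon))$.

### 4.3 Limitations

Our lower bounds concern the order of accuracy as the source region shrinks. They do not determine the rank on a fixed region as $\epsilon\to0$, and a nearly flat manifold may be nearly compressible at practical tolerances. For general singular kernels we do not classify the manifolds with $d>3n/2+1$, or the surfaces in $\mathbb R^4$.

## 5 Examples

### 5.1 Term counts

The following counts are for $p=18$. They come from the formulas above, and not from numerical experiments.

| Kernel | Manifold | $\binom{p+d}{d}$ | $\binom{p+n}{n}$ | $\mathcal P_M(p)$ |
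|---|---|---|---|---|
| $e^{-r}$ | 3-plane in $\mathbb R^4$ | 7,315 | 1,330 | $\le 650$ |
| $e^{-r}$ | 3-sphere in $\mathbb R^4$ | 7,315 | 1,330 | 1,330 |
| $1/r$ | 3-sphere in $\mathbb R^4$ | 7,315 | 1,330 | $\le 361$ |
| $1/r$ | non-round ellipsoid in $\mathbb R^4$ | 7,315 | 1,330 | 1,330 |
| $1/r^2$ | $\mathbb{CP}^2$ in $\mathbb R^7$ | 480,700 | 7,315 | $\le 2{,}470$ |

The second row answers the question about the FKT's benchmark in the negative.

### 5.2 Radial ranks in flat space

For $M=\mathbb R^d$ the truncated FKT expansion is the Taylor polynomial in the source, so bounded radial ranks imply compression. Table 2 of Ryan et al. (2021) lists radial ranks 4 and 2 for $e^{-1/r}$ and $e^{-1/r^2}$. By Theorem 3.3(b), these two rows cannot hold at all orders.

### 5.3 Surfaces in four dimensions

By Theorem 3.2(c), $\log r$ compresses on $\mathbb{RP}^2$ in $\mathbb R^4$, so the threshold is also attained for $n=2$. In this dimension there is at least one more example. On the hyperbola $\{(z,1/z)\}\subset\mathbb C^2$ we have
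$$\log u=\log|z-w|^2+\log\big(1+|zw|^{-2}\big),$$
which is annihilated by $\partial_{\arg z}\,\partial_z\partial_{\bar z}$. The two ends of the hyperbola cross transversally at infinity, so it lies in no Möbius image of a sphere or of $\mathbb{RP}^2$. Thus Theorem 3.2(b) does not extend to $n=2$ just by adding $\mathbb{RP}^2$ to the list.

## 6 Discussion

Short multipole expansions place strong restrictions on the geometry of the data. Polyharmonic kernels keep them on spheres and projective spaces, while Matérn kernels lose them on every curved manifold. An implementation that expands a Matérn kernel in the coordinates of such a manifold gains nothing from a further exact factorization at a typical center. It remains to classify the manifolds above the threshold, and to measure how much approximate compression survives a small curvature.

## A Technical Details

We first prove Lemma 3.1 and treat the symmetric examples. We then turn the singularity of the kernel into a condition on curvature, which leads to Theorem 3.2. The last two subsections prove Theorem 3.3.

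A *functional* of order $\mu$ at $c$ is an expression $D=\sum_{|\beta|\le\mu}a_\beta\partial_s^\beta|_{s=0}$ with real coefficients and nonzero *symbol* $\sigma(t)=\sum_{|\beta|=\mu}a_\beta t^\beta$. It is an *annihilator* if $D_xK(x,y)=0$ for all $y\in M\setminus\{c\}$. If $K$ compresses, condition 1 of Lemma 3.1 gives annihilators of bounded order at every center.

In *graph coordinates* at $c$, we move $c$ to the origin and write $x=(s,g(s))$ and $y=(t,g(t))$. Here $g(t)=\frac12\mathrm{II}(t,t)+O(|t|^3)$, and $\mathrm{II}$ is the second fundamental form. Then
$$u|_{s=0}=U(t):=t\cdot t+g(t)\cdot g(t),\qquad \partial_su|_{s=0}=-2t.\tag{1}$$
By the analytic Morse lemma there are real-analytic coordinates $z$ in which $U=z\cdot z$.

### A.1 Proof of Lemma 3.1

Since row rank equals column rank, $\mathcal P_c(p)$ is the dimension spanned by the degree-$p$ Taylor polynomials at $c$ of the functions $K(\cdot,y)$. Choose $R=\mathcal P_M(p)$ targets $y_i$ whose Taylor polynomials are independent at some center. The manifold $M\setminus\{y_i\}$ is connected, so by analyticity they are independent at all centers outside a closed null set. At those centers they span the Taylor polynomials of all targets. This proves the first claim.

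If $R<\binom{p+n}{n}$, Cramer's rule now gives annihilators that depend analytically on the center. So 1 implies 2.

Assume 2, and let $c$ lie in the open set where the symbol of $L$ is nonzero. The annihilators $\partial^\gamma L|_c$ with $|\gamma|\le p-\mu$ have symbols $t^\gamma\sigma(t)$, so they are independent. This gives the stated bound on an open set of centers, hence for $\mathcal P_M(p)$, and 3 follows. Clearly 3 implies 1. ∎

### A.2 Planes, spheres and projective spaces

**Lemma A.1.** *Let $M$ be open in a plane or a round sphere. Then $K$ compresses on $M$ if and only if $\pi(\Delta_x)K=0$ off the diagonal for some nonzero polynomial $\pi$.*

*Proof.* Sufficiency follows from Lemma 3.1. For necessity, analyticity lets us take $M$ to be the whole plane or sphere. The annihilators at $c$, together with $0$, then form a nonzero $O(n)$-invariant space.

Use graph coordinates. As $h$ runs over a basis of homogeneous harmonic polynomials and $j\ge0$, the functionals $h(\partial_s)\Delta^j|_{s=0}$ form a basis of all functionals, because their symbols are $h(t)|t|^{2j}$. Harmonics of different degrees are inequivalent, absolutely irreducible representations of $O(n)$. Hence some annihilator has the form $h(\partial_s)\pi_0(\Delta)|_{s=0}$, with $h\neq0$ harmonic of some degree $k$ and $\pi_0\neq0$.

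By symmetry, $\pi_0(\Delta_x)K=G(u)$ for some function $G$. On a plane or sphere, $u\equiv|y|^2-2s\cdot t$ modulo $|s|^2$. The functional $h(\partial_s)|_{s=0}$ vanishes on multiples of $|s|^2$, so
$$h(-2t)\,G^{(k)}(|y|^2)=0.$$
Thus $G$ is a polynomial. Polynomials in $x$ of bounded degree restrict to a finite-dimensional $\Delta$-invariant space on $M$. A further polynomial in $\Delta$ therefore annihilates $G(u)$. ∎

**Lemma A.2.** *Theorem 3.2(c) holds.*

*Proof.* Scale the sphere or projective space to have intrinsic diameter $\pi/2$, and put $k=n$ for the sphere. In terms of the geodesic distance $\rho$, the function $u$ is a constant multiple of $\tau=\sin^2\rho$. The radial Laplacian is $\partial_\rho^2+((n-1)\cot\rho-(k-1)\tan\rho)\partial_\rho$, so
$$\Delta\tau^a=4a\Big(a-1+\frac n2\Big)\tau^{a-1}-4a\Big(a-1+\frac{n+k}2\Big)\tau^a.\tag{2}$$
Hence the $j$ functions $\tau^{1-n/2},\dots,\tau^{j-n/2}$ span a $\Delta$-invariant space, and a polynomial of degree $j$ in $\Delta$ annihilates them. In the logarithmic case, adjoin $\tau^a\log\tau$ for the integers $0\le a\le j-n/2$. Differentiating (2) in $a$ shows that the enlarged space is invariant. So $\Phi_j$ compresses.

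A Möbius map $T$ satisfies $|Tx-Ty|=\phi(x)\phi(y)|x-y|$ with $\phi$ positive and analytic. It therefore multiplies $\Phi_j$ by $(\phi(x)\phi(y))^{2j-n}$, which preserves $\mathcal P_c(p)$ and the order of $L$. In the logarithmic case it also adds a kernel of finite rank, which changes $\mathcal P_c(p)$ by a bounded amount. ∎

### A.3 The singularity at the origin

**Lemma A.3.** *Suppose a singular kernel has an annihilator at $c$, with symbol $\sigma$ in graph coordinates. Then $U$ divides $\sigma$ as a convergent power series, and $|t|^2$ divides the polynomial $|\mathrm{II}(t,t)|^2$.*

*Proof.* By the chain rule and (1), for small real $t\ne0$,
$$\sum_{j=0}^\mu b_j(t)F^{(j)}(U(t))=0,\qquad b_\mu(t)=\sigma(-2t),$$
where the $b_j$ are analytic at $0$. Pass to the coordinates $z$, and choose $\delta$ so that the $b_j$ are holomorphic on the complex ball $|z|<\delta$.

For $0<\varepsilon<\delta^2$, consider the complex manifold $\{z\cdot z=\varepsilon,\ |z|<\delta\}$. It is connected, since it retracts onto its real points, which form a sphere. The holomorphic function $\sum_jb_j(z)F^{(j)}(\varepsilon)$ vanishes on that sphere, and hence on the whole manifold.

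Let $0<|z_0|<\delta$ and $z_0\cdot z_0=0$. The curve $z(\varepsilon)=z_0+\varepsilon\bar z_0/(2|z_0|^2)$ satisfies $z(\varepsilon)\cdot z(\varepsilon)=\varepsilon$. So for small $\varepsilon>0$,
$$\sum_{j=0}^\mu b_j(z(\varepsilon))F^{(j)}(\varepsilon)=0.$$
If $b_\mu(z_0)\ne0$, this linear differential equation is nonsingular at $\varepsilon=0$. Then $F$ extends analytically, contrary to assumption. Thus $\sigma$ vanishes on the complex germ $\{U=0\}$. Since $z\cdot z$ has no repeated factor for $n\ge2$, the analytic Nullstellensatz gives $U\mid\sigma$.

Let $E=\sum_it_i\partial_{t_i}$, so that $E\sigma=\mu\sigma$. For a prime factor $\gamma$ of $U$, write $\sigma=\gamma^eh$ with $\gamma\nmid h$. Then $eh\,E\gamma=\gamma(\mu h-Eh)$, so $\gamma\mid E\gamma$. It follows that $U\mid EU$.

Write $EU=(e_0+e_1+e_2+\cdots)U$ in homogeneous parts, where $U=|t|^2+\frac14|\mathrm{II}(t,t)|^2+\cdots$. Comparing degrees two, three and four gives $e_0=2$, $e_1=0$ and $\frac12|\mathrm{II}(t,t)|^2=e_2|t|^2$. ∎

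### A.4 Quadratic maps

A symmetric bilinear map is *umbilic* if it has the form $\langle v,w\rangle H$ for a fixed vector $H$.

**Lemma A.4.** *Let $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be symmetric, bilinear and not umbilic, and suppose $|v|^2$ divides $|B(v,v)|^2$. Then $m\ge n/2+1$. If equality holds and $n\ge3$, there are $H\in\mathbb R^m$ and $\lambda>0$ such that, for all $\eta\in\mathbb R^m$,*
$$\langle B(v,w),\eta\rangle=\langle H,\eta\rangle\langle v,w\rangle+\lambda\langle P_\eta v,w\rangle,\qquad \operatorname{tr}P_\eta=0,\quad P_\eta^2=|\eta|^2I.\tag{3}$$

*Proof.* Fix a unit vector $e$ and set $B_e=B-\langle\cdot,\cdot\rangle B(e,e)$. Then $|B_e(v,v)|^2=|v|^2q(v)$ for a nonzero positive semidefinite quadratic form $q$. Its kernel $W=\{v:B_e(v,v)=0\}$ contains $e$, and $W^\perp\ne0$.

For $a\in W$ and $w\in W^\perp$, substitute $v=\tau a+w$ and compare powers of $\tau$:
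$$4|B(a,w)|^2=|a|^2q(w),\qquad \langle B(a,w),B_e(w,w)\rangle=0,\qquad |B_e(w,w)|^2=|w|^2q(w).\tag{4}$$
For $w\ne0$, the map $B(\cdot,w)$ thus embeds $W$ in the hyperplane $B_e(w,w)^\perp$. So $\dim W\le m-1$, and in particular $m\ge2$.

The map $B(e,\cdot)$ embeds $W^\perp$ in $\mathbb R^m$. Suppose it were onto. As a map from the unit sphere of $W^\perp$ to $\mathbb R^m\setminus\{0\}$, it would have degree $\pm1$. It is pointwise orthogonal, hence homotopic, to $w\mapsto B_e(w,w)$. That map is even and so has even degree, a contradiction. Thus $\dim W^\perp\le m-1$, and $n\le2(m-1)$.

In the case of equality, $\dim W=\dim W^\perp=k:=m-1\ge2$ for every choice of $e$. Consider the map $v\mapsto B(v,v)$ on the unit sphere. Its fiber through $e$ is the unit sphere of $W$, which is connected. At a point $a$ of this fiber, its differential has image $B(a,W^\perp)$. The map therefore has constant rank $k$. By the constant rank theorem, $B(a,W^\perp)$ is the same hyperplane $\Pi$ all along the fiber.

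For nonzero $w\in W^\perp$, counting dimensions gives $B(W,w)=\Pi$. By (4), $B_e(w,w)=\psi(w)\eta_0$, where $\eta_0$ is a unit normal to $\Pi$ and $\psi^2=|w|^2q$. Since $|w|^2$ is irreducible over $\mathbb R$, we get $\psi=2\lambda|w|^2$. We choose the sign of $\eta_0$ so that $\lambda>0$. Then $|B(a,w)|=\lambda|a||w|$.

Put $H=B(e,e)+\lambda\eta_0$. For $\eta=\eta'+\tau\eta_0$ with $\eta'\in\Pi$, the operator defined by the first identity in (3) is
$$P_\eta=\begin{pmatrix}-\tau I&J^T\\ J&\tau I\end{pmatrix}\quad\text{on }W\oplus W^\perp,\qquad\lambda\langle Ja,w\rangle=\langle B(a,w),\eta'\rangle.$$
For unit $a$, the map $B(a,\cdot)/\lambda$ is an isometry onto $\Pi$, so $|Ja|=|\eta'|$. Hence $J^TJ=JJ^T=|\eta'|^2I$, and (3) follows. ∎

### A.5 Proof of Theorem 3.2

We use the following classical results (Cartan, 1939; see Cecil & Ryan, 2015, Chapter 3). A hypersurface with constant principal curvatures in Euclidean or hyperbolic space has at most two distinct principal curvatures. A connected one in a sphere with exactly three is an open part of a tube around a standard projective plane, and its focal submanifolds are standard projective planes.

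Part (c) is Lemma A.2, and it gives sufficiency in (b). Suppose now that a singular kernel compresses on $M$. If $\mathrm{II}$ is umbilic everywhere, then $M$ is open in a plane or a sphere. Otherwise Lemmas A.3 and A.4 give $d-n\ge n/2+1$. Together with Lemma A.1, this proves (a).

For (b), it remains to consider a connected open piece of $M$ on which $\mathrm{II}$ has the form (3). There $H$ is the mean curvature vector, and $H$ and $\lambda$ are analytic. We will find a conformal change of the ambient metric that makes the principal curvatures constant.

*The frame.* Embed $\mathbb R^d$ isometrically in the light cone of $\mathbb R^{d+1,1}$ by
$$X(x)=\Big(x,\ \frac{1-|x|^2}2,\ \frac{1+|x|^2}2\Big).$$
On our piece of $M$ put $Y=\lambda X$, and for a normal field $\eta$ put $S_\eta=dX(\eta)+\langle H,\eta\rangle X$. The map $Y$ induces the metric $\hat g=\lambda^2\langle\cdot,\cdot\rangle$, and the vectors $Y$ and $S_\eta$ are normal to it. Complete the normal frame by the null normal vector $Z$ with $\langle Z,Y\rangle=-1$ and $\langle Z,S_\eta\rangle=0$.

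Let $\nabla$ denote both the Levi-Civita connection of $\hat g$ and the normal connection of $M$. By (3),
$$dS_\eta(v)=-dY(P_\eta v)+S_{\nabla_v\eta}+\omega_\eta(v)Y\tag{5}$$
for some one-forms $\omega_\eta$.

*The forms $\omega_\eta$ vanish.* The tangential part of $d(dS_\eta)=0$ says that $(\nabla_vP)_\eta w+\omega_\eta(v)w$ is symmetric in $v$ and $w$. Hence
$$C(v,w,z)=\hat g\big((\nabla_vP)_\eta w,z\big)+\omega_\eta(v)\,\hat g(w,z)$$
is totally symmetric.

Let $|\eta|=1$. Differentiating $P_\eta^2=|\eta|^2I$ shows that $(\nabla_vP)_\eta$ anticommutes with $P_\eta$. So the first term of $C$ vanishes when $w$ and $z$ lie in the same eigenspace of $P_\eta$. Each eigenspace has dimension $n/2\ge2$. For orthonormal $v,w$ in one of them,
$$\omega_\eta(v)=C(v,w,w)=C(w,v,w)=0.$$
Thus $\omega_\eta=0$.

*A constant vector.* By (5), $dZ$ is now orthogonal to every $S_\eta$. It is also orthogonal to $Y$ and $Z$, so $dZ=dY\circ A$ for a symmetric operator $A$. Pairing $d(dZ)=0$ with $S_\eta$ shows that $\hat g(Av,P_\eta w)$ is symmetric in $v$ and $w$. So $A$ commutes with every $P_\eta$.

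An eigenspace of $A$ containing $v\ne0$ then contains all the vectors $P_\eta v$. These form a space of dimension $n/2+1$, so $A$ has only one eigenspace. Thus $dZ=\alpha\,dY$ for a function $\alpha$. Since $d\alpha\wedge dY=0$, this function is constant. The vector $T=Z-\alpha Y$ is therefore constant, with $\langle T,Y\rangle=-1$ and $\langle T,S_\eta\rangle=0$.

*Conclusion.* The section $\Sigma=\{\langle T,\cdot\rangle=-1\}$ of the forward light cone is a round sphere, a Euclidean space or a hyperbolic space of dimension $d$. It contains the image of $Y$, whose unit normals in $\Sigma$ are the $S_\eta$ with $|\eta|=1$. By (5), each of the corresponding shape operators has eigenvalues $\pm1$, both with multiplicity $n/2$.

A thin tube around a small piece of this image therefore has exactly three distinct principal curvatures, all constant. By the results quoted above, $\Sigma$ is a sphere and the piece is open in a standard projective plane. Projection along the rays of the cone is a Möbius map from $\Sigma$ to $\mathbb R^d\cup\{\infty\}$. So an open piece of $M$ lies in a Möbius image of $\mathbb{AP}^2$, with $\mathbb A\ne\mathbb R$ because $n\ge3$. This image is algebraic, so by analyticity it contains all of $M$. ∎

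### A.6 Reduction modulo a prime

In this subsection $K$ is a kernel from part (a) or (b) of Theorem 3.3. In case (a) we rescale so that $\kappa=1$, and we set $f(r)=r$. In both cases $K$ is the first entry of a vector $\mathbf k$ with $\mathbf k'=Q\mathbf k$:
$$\text{(a)}\quad\mathbf k=\begin{pmatrix}K\\K'/r\end{pmatrix},\quad Q=\begin{pmatrix}0&r\\1/r&(2\nu-2)/r\end{pmatrix};\qquad\qquad\text{(b)}\quad\mathbf k=K,\quad Q=\frac ar+f'.$$
Put $\zeta=K'/(rK)$ in case (a), and $\zeta=r$ in case (b). By induction, every Cartesian derivative of $K(x,y)$ has the form
$$u^{-N}(A+B\zeta)K,\qquad A,B\text{ polynomials in }x-y.\tag{6}$$

**Lemma A.5.** *Let $c\in M$, and let $A,B$ be polynomials with $A(y)+B(y)\zeta(|y-c|)=0$ on $M\setminus\{c\}$. Then $A$ and $B$ vanish on $M$.*

*Proof.* As a function of $u$, $\zeta$ is not meromorphic at $0$. This is clear in case (b). In case (a), $\zeta=2F'/F$ and $\log F$ is bounded near $0^+$, so a meromorphic $\zeta$ would have no pole. Then $F$ would be analytic at $0$. But its expansion contains a nonanalytic term, $u^\nu$ or $u^\nu\log u$.

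If $B\not\equiv0$ on $M$, choose a line $z=\tau z_0$, with $|z_0|=1$, on which $B\not\equiv0$. On this line $u=\tau^2$, and $\zeta=-A/B$ is an even meromorphic function of $\tau$. It is therefore meromorphic in $u$, a contradiction. So $B$ vanishes on $M$, and then so does $A$. ∎

**Lemma A.6.** *Suppose $M$ is locally cut out by $d-n$ polynomials with independent differentials, and $K$ compresses on $M$. Then, in any coordinates $s$ for $x$ and $t$ for $y$,*
$$\det\big(\partial_{s_i}\partial_{t_j}f(r)\big)=0\qquad\text{for all }x\ne y.$$

*Proof.* Suppose the determinant is nonzero at $(x_0,y_0)$. Near each of these points, use $n$ of the Cartesian coordinates as parameters, centered at the point.

*The prime.* There is a finitely generated ring $\Lambda\subset\mathbb R$ that contains all Taylor coefficients of $x(s)$, $y(t)$, $r$ and $1/r$. Indeed, the recursion for an implicit function divides only by one Jacobian minor, and the series $(1+\varepsilon)^{\pm1/2}$ have coefficients in $\mathbb Z[1/2]$. Adjoin to $\Lambda$ the number $1/2$, the parameter $\nu$ or $a$, the coefficients of $f$, and the inverse of the determinant at $(x_0,y_0)$.

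By Cassels (1976), a finitely generated field of characteristic zero embeds in $\mathbb Q_\ell$ for infinitely many primes $\ell$, with any prescribed finite set of nonzero elements sent to units. So there is a ring homomorphism $\Lambda\to\mathbb F_\ell$ for some odd prime $\ell$.

*Formal derivatives.* On row vectors depending on $r$, or on $(s,t)$, define
$$\nabla\mathbf c=\mathbf c'+\mathbf cQ,\qquad\nabla_i\mathbf a=\partial_{s_i}\mathbf a+(\partial_{s_i}r)\,\mathbf aQ.$$
If $\mathbf e$ is the first unit row vector, then $\partial_s^\beta K=(\nabla_1^{\beta_1}\cdots\nabla_n^{\beta_n}\mathbf e)\,\mathbf k$. We write $\mathbf a_\beta$ for the row vector in parentheses. These operators are defined over $\Lambda$, so we may reduce them to $\mathbb F_\ell$. There they commute with multiplication by $\ell$th powers.

Faà di Bruno's formula gives
$$\nabla_i^\ell\big[\mathbf c(r)\big]=\sum_\pi(\nabla^{|\pi|}\mathbf c)(r)\prod_{S\in\pi}\partial_{s_i}^{|S|}r,$$
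where $\pi$ runs over the partitions of the set $\mathbb Z/\ell$. Cyclic shifts permute these partitions in orbits of size $\ell$, apart from the two trivial partitions. Also $\partial_{s_i}^\ell=0$ on $\mathbb F_\ell[[s,t]]$. So over $\mathbb F_\ell$,
$$\nabla_i^\ell\big[\mathbf c(r)\big]=(\partial_{s_i}r)^\ell\,(\nabla^\ell\mathbf c)(r).\tag{7}$$

*The radial identity.* We claim that over $\mathbb F_\ell$,
$$\nabla^{2\ell}\mathbf e=f'(r)^{2\ell}\,\mathbf e.\tag{8}$$
In case (b), the same count of partitions gives
$$\nabla^\ell1=\sum_\pi\prod_{S\in\pi}Q^{(|S|-1)}=Q^\ell+Q^{(\ell-1)}.$$
Fermat's and Wilson's theorems give $Q^\ell=ar^{-\ell}+(f')^\ell$ and $Q^{(\ell-1)}=-ar^{-\ell}$. So $\nabla^\ell1=(f')^\ell$, and (8) follows.

In case (a), put $\vartheta=r\nabla$. Direct calculation gives $\vartheta(\vartheta-2\nu)\mathbf e=r^2\mathbf e$. Since $r^2\vartheta=(\vartheta-2)r^2$, induction yields
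$$r^{2\ell}\mathbf e=\prod_{j=0}^{\ell-1}(\vartheta-2j)(\vartheta-2\nu-2j)\,\mathbf e.$$
Both $2j$ and $2\nu+2j$ run over all of $\mathbb F_\ell$, and $\prod_{j=0}^{\ell-1}(\vartheta-j)=r^\ell\nabla^\ell$. The right side is therefore $r^{2\ell}\nabla^{2\ell}\mathbf e$, which proves (8).

*Counting.* Put $\xi_i=\partial_{s_i}f(r)$. By (7) and (8), for every multi-index $\gamma$,
$$\mathbf a_{2\ell\gamma}=\xi^{2\ell\gamma}\,\mathbf e\qquad\text{over }\mathbb F_\ell.$$
The Jacobian of $t\mapsto\xi(0,t)$ at $0$ is invertible over $\mathbb F_\ell$. So the series $\xi_i(0,t)-\xi_i(0,0)$ are formal coordinates, and distinct monomials in $\xi(0,t)$ are linearly independent.

A minor of Taylor coefficients that is nonzero in $\mathbb F_\ell$ is nonzero in $\Lambda$. Hence the vectors $\mathbf a_{2\ell\gamma}(0,t)$ are linearly independent over $\mathbb R$. The same then holds for the functions $\partial_s^{2\ell\gamma}K|_{s=0}$. This is immediate in case (b). In case (a) it follows from Lemma A.5, because the entries of $\mathbf a_\beta|_{s=0}$ are polynomials in $y$ and $1/u$. Therefore
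$$\mathcal P_M(p)\ge\binom{\lfloor p/(2\ell)\rfloor+n}{n},$$
which contradicts $\mathcal P_M(p)=O(p^{n-1})$. ∎

**Lemma A.7.** *If the determinant in Lemma A.6 vanishes for all $x\ne y$ in $M$, then $f'$ is constant and $M$ is flat.*

*Proof.* In graph coordinates at any point $x$, equation (1) gives $\xi(0,t)=-\phi(t)\,t$, where $\phi=f'(r)/r$. Up to sign, the determinant is
$$\phi^{n-1}\big(\phi+t\cdot\partial_t\phi\big).$$
For small $t\ne0$ we have $\phi\ne0$, so $|t|\phi$ is a nonzero constant along each ray. Since $|t|/r\to1$ as $t\to0$, the function $f'$ has a finite limit $b\ne0$ at $0$. Thus $f$ is a polynomial, which we normalize by $f(0)=0$, and
$$|t|\,f'(r)=b\,r.\tag{9}$$

By (9) and analyticity in $y$, the gradient of $f(r)/b$ in $x$ along $M$ has length one whenever $x\ne y$. This function vanishes on the diagonal and is positive nearby. It therefore equals the geodesic distance near the diagonal.

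Let $\gamma$ be a unit-speed geodesic, and put $\chi(\tau)=|\gamma(\tau)-\gamma(0)|^2$. Since $f$ is injective near $0$, we have $|\gamma(\tau)-\gamma(\tau')|^2=\chi(\tau-\tau')$ for small arguments. Differentiating in $\tau'$ at $0$ shows that every derivative of $\chi$ lies in the span of $1$ and the coordinates of $\gamma$. So $\chi$ solves a linear differential equation with constant coefficients, and it extends to an entire function.

The identity
$$\big(f(\sqrt\chi)-b\tau\big)\big(f(-\sqrt\chi)-b\tau\big)=0$$
holds for small $\tau>0$. It is polynomial in $\chi$ and $\tau$, so it holds on all of $\mathbb C$. Thus $\chi=O(|\tau|^{2/\deg f})$ at infinity. Since $\chi=\tau^2+O(\tau^3)$ at $0$, Liouville's theorem forces $\deg f=1$. Now (9) reads $|t|=r$, so $g\equiv0$ and $M$ is flat. ∎

### A.7 Proof of Theorem 3.3

*Parts (a) and (b).* Suppose $K$ compresses on $M$, and fix $p$ with $\mathcal P_M(p)<\binom{p+n}{n}$. We first pass to an algebraic manifold. Let $I$ be the ideal of real polynomials vanishing on $M$, and let $V$ be its real zero set. The ideal is prime, because $M$ is connected and analytic.

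For $c\in\mathbb R^d$, consider a Cartesian functional $D=\sum_{|\beta|\le p}a_\beta\partial_x^\beta|_{x=c}$. By (6), $D_xK=u^{-N}(A+B\zeta)K$, where $A$ and $B$ are linear in $(a_\beta)$ and polynomial in $c$ and $y$. Impose the equations
$$A(y)=B(y)=0\quad\text{for all }y\in M,\qquad\qquad Dh=0\quad\text{for all }h\in I.\tag{10}$$
This is a homogeneous linear system for $(a_\beta)$, with coefficients polynomial in $c$. For $c\in M$, an annihilator at $c$ gives a nonzero solution, by Lemma A.5. So the maximal minors of the system lie in $I$, and it has a nonzero solution for every $c\in V$. For any solution, $A$ and $B$ vanish for all $y\in V$.

The singular locus of $V$ is a proper algebraic subset, so $M$ contains a nonsingular point $c$ of $V$. A connected neighborhood $V_0$ of $c$ in $V$ is a manifold of some dimension $n'\ge n$. It is cut out by $d-n'$ elements of $I$ with independent differentials (Bochnak et al., 1998, Section 3.3). At each point of $V_0$, a nonzero solution of (10) is therefore a functional on $V_0$, and it is an annihilator there. Thus $K$ compresses on $V_0$. By Lemmas A.6 and A.7, $V_0$ is flat and $f'$ is a nonzero constant $b$.

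It remains to show that $n'=n$. The kernel is singular: this was noted above in case (a), and in case (b) the function $F'/F=a/(2u)+b/(2\sqrt u)$ is not meromorphic. An annihilator on $M$ at $c$ of order at most $p$ solves (10), so it is also an annihilator on $V_0$. By Lemma A.3, its symbol on $\mathbb R^{n'}$ is divisible by $t_1^2+\dots+t_{n'}^2$. But this symbol is nonzero and depends only on the projection of $t$ to $T_cM$. So $n'=n$, and $M$ is flat by analyticity. This proves (b), and flatness in (a).

On $\mathbb R^n$, the Fourier transform of the Matérn kernel is a positive multiple of $(1+|\xi|^2)^{-\nu-n/2}$. The distribution $\pi(\Delta)K$ is supported at the origin exactly when $\pi(-|\xi|^2)(1+|\xi|^2)^{-\nu-n/2}$ is a polynomial. This happens for some nonzero $\pi$ if and only if $\nu+n/2$ is an integer. Lemma A.1 completes (a).

*Part (c).* If $a$ is a nonnegative even integer, then $r^a$ has finite rank. The remaining listed powers are kernels $\Phi_j$, which compress by Lemma A.2.

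Conversely, let $D$ be an annihilator of $r^a$ on $M$, with symbol $\sigma$ in graph coordinates. Under the substitution $(s,t)\mapsto(hs,ht)$, the function $h^{-2}u$ converges to $|s-t|^2$ with all derivatives as $h\to0$. In the limit, $\sigma(\partial_s)|s-t|^a=0$ at $s=0$ for all $t\ne0$. By translation invariance, $r^a$ compresses on $\mathbb R^n$. Lemma A.1 and homogeneity give $\Delta^jr^a=0$ for some $j$, that is,
$$\prod_{i=0}^{j-1}(a-2i)(a+n-2-2i)=0.$$

*Part (d).* Write $K(x,y)=\int e^{i\xi\cdot(x-y)}w(\xi)\,d\xi$, which is smooth across the diagonal. If $D$ is an annihilator at $c$, then $D_xK(x,y)=0$ for all $y\in M$ by continuity. Applying $D$ in $y$ as well gives
$$0=\int\big|D_xe^{i\xi\cdot x}\big|^2\,w(\xi)\,d\xi.$$
But $D_xe^{i\xi\cdot x}$ is $e^{i\xi\cdot c}$ times a nonzero polynomial in $\xi$, so the integral is positive. Hence there is no annihilator at any center. ∎
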